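# An Oracle-Optimal Cutting-Plane Method under Random Failures, with an Application to the Augmented Lagrangian Dual

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex programming when each oracle call is correct with conditional probability at least a known $\alpha>1/2$ and is arbitrary otherwise. For a separation oracle in dimension $d$ whose correct answer depends only on the query point, we find a point of a convex set of relative volume $\varepsilon^d$, with probability $1-\delta$, in $O((2\alpha-1)^{-2}d\ln(1/(\varepsilon\delta)))$ calls. For constant $\delta$ and sufficiently small $\varepsilon$, this is optimal jointly in $d$, $\varepsilon$ and $\alpha$. For a first-order oracle of the same kind, the expected relative error after $K$ calls is $O(\exp(-c(2\alpha-1)^2K/d))$. Thus, for fixed $\alpha$, failures cost only a constant factor over the center-of-gravity method, whereas majority voting costs a logarithmic factor.

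We apply the method to convex programs with $p$ constraints and a known bound on a Lagrange multiplier. We assume that, with probability $\alpha>1/2$, each random model is accurate relative to its multiplier step, with sufficiently small constants. Using one fixed-penalty augmented Lagrangian subproblem per model, the objective error and the infeasibility after $k$ models are almost surely $O(\exp(-c(2\alpha-1)^2k/p))$. All results count oracle calls only, and no polynomial running time is claimed.

*Mathematics subject classification:* 90C15, 90C25, 90C60, 68Q25.

*Key words:* Stochastic convex optimization, Random models, Cutting-plane method, Augmented Lagrangian method, Noisy binary search.

## 1. Introduction

Our starting point is the stochastic convex program

$$\min_{x\in X_0}\ f(x)=\mathbb E[F(x,\xi)]\quad\text{s.t.}\quad g_i(x)=\mathbb E[G_i(x,\xi)]\le0,\quad i=1,\dots,p. \tag{1.1}$$

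The set $X_0\subset\mathbb R^n$ is compact and convex, and $f,g_1,\dots,g_p$ are continuous and convex. Write $G=(g_1,\dots,g_p)$ and let $f^*$ be the optimal value. For $r>0$, the augmented Lagrangian and its dual function are

$$\mathcal L_r(x,\lambda)=f(x)+\frac1{2r}\Big(\|[\lambda+rG(x)]_+\|^2-\|\lambda\|^2\Big),\qquad \phi_r(\lambda)=\min_{x\in X_0}\mathcal L_r(x,\lambda). \tag{1.2}$$

Wang and Zhang [17] replace $(f,G)$ at iteration $k$ by a random model $(f^k,G^k)$, with augmented Lagrangian $\mathcal L^k_r$, and iterate

$$x^{k+1}\in\operatorname{argmin}_{x\in X_0}\mathcal L_r^k(x,\lambda^k),\qquad \lambda^{k+1}=[\lambda^k+rG^k(x^{k+1})]_+. \tag{1.3}$$

Following the trust-region literature [1, 5], they require a model to be accurate only with a fixed probability, and let it be arbitrary otherwise. Their analysis takes this probability sufficiently high, assumes bounded multipliers, and gives no rate. Moreover, some safeguard must be added to (1.3) before its primal iterates converge (Example 5.1).

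This raises a basic question: how much does a fixed probability of arbitrary failure cost in convex programming? Each subproblem in (1.3) supplies a cutting plane for $\phi_r$. With correct cuts in dimension $d$, the center-of-gravity method reaches accuracy $\varepsilon$ in $O(d\ln(1/\varepsilon))$ calls, and this order is optimal [3, 10]. For $d=1$, the theory of noisy binary search shows that failures cost only a constant factor [4, 7, 8].

In higher dimension the standard remedy is to repeat every call and take a majority; see [13] for a recent use with comparison oracles. For confidence $1-\delta$, this multiplies the cost by about $\ln(d\ln(1/\varepsilon)/\delta)$. For some query problems a logarithmic factor of this kind is unavoidable [7].

The one-dimensional approach lowers the weight of the excluded side instead of deleting it. This destroys log-concavity, and for a general weight the best query point is only guaranteed a fraction $1/(d+1)$ of the mass on each side. Log-concave updates, used for corrupted contextual search in [12], retain good query points. However, a false cut aimed at the solution can then undo the progress of many correct cuts. In both cases the direct analysis needs a failure probability polynomially small in $d$, and hence about $\ln d$ repetitions.

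We remove the overhead by maintaining a second object, a symmetric convex body in the space of cuts, which we call the *trust body*. It limits the weight that a new cut can receive. It is stretched along every cut that passes a check and eroded along every cut that fails one.

To state the method, let $Y\subset\mathbb R^d$ be a convex body, translated so that $0\in Y$. Put

$$q=d+1,\qquad \tilde y=(1,y),\qquad \mathcal C=\{\tau\tilde y:\ \tau\ge0,\ y\in Y\}.$$

A *state* is a pair $(\psi,W)$. Here $W\subset\mathbb R^q$ is an origin-symmetric convex body, and $\psi:\mathcal C\to\mathbb R$ is continuous, convex and positively homogeneous, with $Z(\psi):=\int_{\mathcal C}e^{-\psi}<\infty$. Let $\pi_\psi$ be the probability measure on $\mathcal C$ with density $e^{-\psi}/Z(\psi)$. Its mean is a positive multiple of $\tilde y$ for a unique $y\in\operatorname{int}Y$, called the *center* of $\psi$.

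For $0\ne z\in\mathbb R^q$, let $\sigma_\psi(z)$ be the standard deviation of $\langle z,\cdot\rangle$ under $\pi_\psi$, and set

$$s_W(z)=\frac{2\|z\|\operatorname{vol}_{q-1}(W|z^\perp)}{\operatorname{vol}_q(W)},\qquad W\oplus z=W+[-z,z],\qquad W\ominus z=(W+z)\cap(W-z).$$

A *report* at $y$ is an oracle answer containing a proposed cut direction $a\in\mathbb R^d$. A *check* is a majority vote over a fixed number of tests of the report. Both are specified in Section 3.

**Algorithm 1.1: Cutting planes with a trust body.**

*Require:* the body $Y$ and the number of rounds $T$. Set $\theta=2^{-16}$ and $\psi_0(\tau\tilde y)=\tau$, and let $W_0$ be the polar of $[-1,1]\times(Y-Y)$. For $t=0,\dots,T-1$:

1. Request a report at the center $y_t$ of $\psi_t$, and check it. Let $a_t$ be its cut direction, or a fixed unit vector if that direction is zero.
2. Let $z_t$ be the positive multiple of $(-\langle a_t,y_t\rangle,a_t)$ for which
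$$\max\{2^8\sigma_{\psi_t}(z_t),\ s_{W_t}(z_t)\}=1. \tag{1.4}$$
3. If the check is passed, set
$$\psi_{t+1}=\psi_t+\max\{\langle z_t,\cdot\rangle,\tfrac12\langle z_t,\cdot\rangle\},\qquad W_{t+1}=W_t\oplus\tfrac12z_t.$$
4. Otherwise set $\psi_{t+1}=\psi_t$ and $W_{t+1}=W_t\ominus\theta z_t$.

The rule of expanding after a success and shrinking after a failure comes from probabilistic trust-region methods [1, 5], where it acts on a scalar radius. The two-slope function in step 3 is a familiar surrogate in learning halfspaces with label noise [6]. The new element is the directional trust body, together with the supermartingale that couples it to $\psi$.

Recent analyses of adaptive methods with unreliable gradients [11, 15, 18] treat smooth or composite objectives. Their bounds are polynomial in $1/\varepsilon$ unless strong convexity is assumed. We know of no earlier method that attains the optimal cutting-plane complexity, uniformly in $d$, under a fixed probability of arbitrary failure.

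Put $\gamma=2\alpha-1>0$, where $\alpha$ is a known lower bound on the conditional probability that a call is accurate. Failed calls may depend on the history and on the solution, and their errors need not be bounded, independent or centered. Our contributions are as follows.

- For a separation oracle with a fixed correct answer at each point, $O(\gamma^{-2}d\ln(1/(\varepsilon\delta)))$ calls suffice (Theorem 4.1(i)). For small $\varepsilon$, $\Omega(\gamma^{-2}d\ln(1/\varepsilon))$ calls are necessary (Theorem 5.1).
- For a first-order oracle of the same kind, the expected relative error after $K$ calls is $O(e^{-c\gamma^2K/d})$ (Theorem 4.1(ii)). For fixed $\alpha$, the order of the exponent cannot be improved even without failures.
- For (1.1), assume a known bound on a Lagrange multiplier and models that are accurate in the sense of Definition 4.1. Then the primal error converges almost surely at the linear rate $e^{-c\gamma^2k/p}$ (Theorem 4.2). No smoothness, strong convexity or error bound is needed, and the condition $\alpha>1/2$ is sharp (Example 5.2).

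Section 2 proves three geometric lemmas, and Section 3 analyzes Algorithm 1.1. Section 4 treats the two kinds of oracle. Section 5 gives lower bounds and examples, and Section 6 concludes.

**Notations.** The norm $\|\cdot\|$ is Euclidean. The projection of $W$ onto the hyperplane $z^\perp$ is $W|z^\perp$. The support function of $W$ is $\rho_W(\zeta)=\max_{w\in W}\langle w,\zeta\rangle$, and its polar is $W^\circ=\{\rho_W\le1\}$. The letters $c,C$ denote positive absolute constants whose values may change. We use Hoeffding's inequality for adapted events with conditional probabilities bounded below, which is justified by stochastic domination.

## 2. The Geometry of the Method

We measure progress by the potential

$$\Phi(\psi,W)=\ln\operatorname{vol}W-\ln Z(\psi).$$

Integration along the rays of $\mathcal C$ shows that $Z(\psi)<\infty$ forces $\psi(\tilde w)>0$ for almost every $w\in Y$. Hence $\psi\ge0$ by continuity, and

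$$Z(\psi)=d!\int_Y\psi(\tilde w)^{-q}\,dw. \tag{2.1}$$

**Lemma 2.1.** *Let $U$ be a log-concave real random variable with mean zero and standard deviation $0<\sigma\le2^{-8}$. Then*
$$\mathbb E\,e^{-\max\{U,U/2\}}\le e^{-\sigma/32}.$$

*Proof.* A log-concave variable $X$ with mean zero and variance one has density at most $1$ and satisfies $\mathbb P(|X|>t)\le e^{1-t}$ [9, Lemmas 5.5 and 5.17]. For $X=U/\sigma$ this gives $\mathbb E|X|\ge1/4$ and

$$\mathbb E\big[X^2e^{|X|/4}\big]\le e\int_0^\infty(2t+t^2/4)e^{-3t/4}\,dt<13.$$

Let $V=\max\{U,U/2\}=\frac34U+\frac14|U|$. Then $\mathbb EV\ge\sigma/16$, $|V|\le|U|$ and $-V\le|X|/4$. By Taylor's formula,

$$\mathbb Ee^{-V}\le1-\mathbb EV+\frac{\sigma^2}2\mathbb E\big[X^2e^{|X|/4}\big]\le1-\frac\sigma{16}+\frac{13}2\sigma^2\le1-\frac\sigma{32}.\qquad\square$$

The next lemma says that stretching and erosion are governed by the same quantity $s_W(z)$, with no factor depending on the dimension.

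**Lemma 2.2.** *Let $W$ be an origin-symmetric convex body, $z\ne0$ and $s=s_W(z)$.*

*(a) We have $\operatorname{vol}(W\oplus z)=(1+s)\operatorname{vol}W$ and $\rho_{W\oplus z}=\rho_W+|\langle z,\cdot\rangle|$.*

*(b) If $s<1$, then $W\ominus z$ is an origin-symmetric convex body, with $\operatorname{vol}(W\ominus z)\ge(1-s)\operatorname{vol}W$ and $\rho_{W\ominus z}\le\rho_W-|\langle z,\cdot\rangle|$.*

*(c) We have $|\langle z,\cdot\rangle|\le s\rho_W$.*

*Proof.* A chord of $W$ parallel to $z$, of length $\ell$, becomes a chord of length $\ell+2\|z\|$ in $W\oplus z$ and of length $[\ell-2\|z\|]_+$ in $W\ominus z$. Integrating over $W|z^\perp$ gives both volume statements. The set $W\ominus z$ is compact, convex and symmetric, and it has positive volume when $s<1$.

Support functions add under Minkowski sums, which completes (a). If $w\in W\ominus z$, then $w\pm z\in W$, so $\langle w,\zeta\rangle+|\langle z,\zeta\rangle|\le\rho_W(\zeta)$. This completes (b).

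The mean length of the chords parallel to $z$ is $2\|z\|/s$, so some chord is at least that long. Half the difference of its endpoints lies in $W$, by symmetry and convexity. Thus $\pm z/s\in W$, which is (c). □

In Algorithm 1.1, the choice of $y_t$ makes $\langle z_t,\cdot\rangle$ a centered log-concave variable under $\pi_{\psi_t}$. The two lemmas therefore show inductively that every $(\psi_t,W_t)$ is a state. Put $\Phi_t=\Phi(\psi_t,W_t)$ and $b=2^{-13}$. By (1.4),

$$\Phi_{t+1}-\Phi_t\ge
\begin{cases}\ln\big(1+\tfrac12s_{W_t}(z_t)\big)+\tfrac1{32}\sigma_{\psi_t}(z_t)\ge b,&\text{if the check is passed},\\[2pt]
\ln(1-\theta)\ge-b/4,&\text{otherwise}.\end{cases} \tag{2.2}$$

We also need an upper bound for the potential.

**Lemma 2.3.** *Let $(\psi,W)$ be a state and let $S\subset Y$ have positive volume. Let $M$ be the average of $\psi(\tilde w)+\rho_W(\tilde w)$ over $w\in S$. Then, for an absolute constant $C_0>0$,*
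$$\Phi(\psi,W)-\Phi_0\le2\ln\frac{\operatorname{vol}Y}{\operatorname{vol}S}+2q\ln M+C_0q.$$

*Proof.* Both $\psi$ and $\rho_W$ are nonnegative, so each has average at most $M$. By (2.1), integration along rays, and Jensen's inequality,

$$Z(\psi)\ge d!\,M^{-q}\operatorname{vol}S,\qquad
\operatorname{vol}W^\circ\ge\frac1q\int_S\rho_W(\tilde w)^{-q}\,dw\ge\frac{M^{-q}}q\operatorname{vol}S.$$

Also $Z(\psi_0)=d!\operatorname{vol}Y$. The Rogers–Shephard inequality $\operatorname{vol}(Y-Y)\le4^d\operatorname{vol}Y$ [16] gives $\operatorname{vol}W_0^\circ\le2\cdot4^d\operatorname{vol}Y$.

Let $\omega_q$ be the volume of the unit ball. The Bourgain–Milman and Blaschke–Santaló inequalities [2, 16] state that every origin-symmetric convex body $W'\subset\mathbb R^q$ satisfies
$$c^q\omega_q^2\le\operatorname{vol}W'\cdot\operatorname{vol}(W')^\circ\le\omega_q^2.$$
Consequently,

$$\frac{\operatorname{vol}W}{\operatorname{vol}W_0}\le c^{-q}\,\frac{\operatorname{vol}W_0^\circ}{\operatorname{vol}W^\circ}\le2q\,4^dc^{-q}M^q\,\frac{\operatorname{vol}Y}{\operatorname{vol}S}.$$

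Multiply by $Z(\psi_0)/Z(\psi)\le M^q\operatorname{vol}Y/\operatorname{vol}S$ and take logarithms. □

## 3. Convergence Analysis

Two accurate models need not give the same answer, so we allow a tolerance in the tests. At each $y\in Y$, fix a class of *valid* reports and a subclass of *good* reports. The algorithm does not see these classes. A call either requests a report at a point or tests an earlier report, with answer yes or no.

**Assumption 3.1.** *There is a known $\alpha\in(1/2,1]$ such that, conditionally on everything before the call:*

*(A1) a request returns a good report with probability at least $\alpha$;*

*(A2) a test of a good report answers yes with probability at least $\alpha$;*

*(A3) a test of an invalid report answers no with probability at least $\alpha$.*

Nothing is assumed about tests of reports that are valid but not good. A *check* consists of $m=\lceil24\gamma^{-2}\rceil$ tests, and is passed if more than half answer yes. By Hoeffding's inequality, a good report fails a check, and an invalid report passes one, each with conditional probability at most

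$$e^{-m\gamma^2/2}\le\eta:=2^{-17}=\theta/2. \tag{3.1}$$

The number $m$ depends on neither the dimension nor the number of rounds.

**Theorem 3.1.** *There is an absolute constant $u_0\ge1$ with the following property. Suppose that Assumption 3.1 holds, $u\ge u_0$ and $T\ge2^{19}qu$. Let $S,H\subset Y$ be fixed measurable sets with $\operatorname{vol}S\ge e^{-ud}\operatorname{vol}Y$. Suppose that the direction $a$ of every valid report at a point $y\notin H$ satisfies*

$$a\ne0,\qquad\langle a,w-y\rangle\le0\quad\text{for all }w\in S. \tag{3.2}$$

*Then, with probability at least $1-3e^{-u/9}$, at least $u/4$ rounds of Algorithm 1.1 receive a good report at a point of $H$.*

*Proof.* **Step 1: the potential grows linearly.** Each round passes its check with conditional probability at least $\alpha(1-\eta)>0.49$. Hence at least $T/3$ rounds pass, except with probability at most $e^{-T/25}\le e^{-u}$. In that case (2.2) gives

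$$\Phi_T-\Phi_0\ge\frac{bT}3-\frac b4\cdot\frac{2T}3=\frac{bT}6\ge10qu. \tag{3.3}$$

**Step 2: a supermartingale.** Let $M_t$ and $A_t$ be the averages over $w\in S$ of

$$\psi_t(\tilde w)+\rho_{W_t}(\tilde w)\qquad\text{and}\qquad|\langle z_t,\tilde w\rangle|,$$

respectively. Then $M_t>0$. Since $\tilde w\in W_0^\circ$ for all $w\in Y$, we have $M_0\le2$. By Lemma 2.2(a) and (b),

$$M_{t+1}-M_t\le\begin{cases}\frac32A_t,&\text{if the check is passed},\\ -\theta A_t,&\text{otherwise}.\end{cases} \tag{3.4}$$

Lemma 2.2(c), (1.4) and $\psi_t\ge0$ give $A_t\le M_t$. Thus $M_{t+1}\le3M_t$ in every round.

Now suppose that $y_t\notin H$, and condition on the past and on the report.

*Case 1: the report is valid.* By (3.2), $\langle z_t,\tilde w\rangle\le0$ on $S$. If the check is passed, $\psi_t(\tilde w)$ decreases by $\frac12|\langle z_t,\tilde w\rangle|$ and $\rho_{W_t}(\tilde w)$ increases by the same amount. If it is not passed, (3.4) applies. Either way $M_{t+1}\le M_t$.

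*Case 2: the report is invalid.* By (3.1) and (3.4), the conditional expectation of $M_{t+1}-M_t$ is at most

$$\Big(\frac32\eta-\theta(1-\eta)\Big)A_t\le0.$$

Let $N_t$ be the number of indices $j<t$ with $y_j\in H$. The point $y_t$ is determined before round $t$, so $3^{-N_t}M_t$ is a nonnegative supermartingale. By Markov's inequality, except with probability at most $e^{-u}$,

$$M_T\le2e^u3^{N_T}. \tag{3.5}$$

**Step 3: many centers lie in $H$.** If (3.3) and (3.5) hold, Lemma 2.3 yields

$$10u\le4u+2N_T\ln3+2\ln2+C_0.$$

With $u_0=C_0+2$, this implies $N_T\ge u$.

**Step 4: many of their reports are good.** Let $N_t'$ count the rounds $j<t$ with $y_j\in H$ and a good report. By (A1) and $\alpha>1/2$, the process $(4/3)^{N_t}2^{-N_t'}$ is a supermartingale starting at $1$. Therefore

$$\mathbb P(N_T\ge u,\ N_T'<u/4)\le(3/4)^u2^{u/4}\le e^{-u/9}.$$

Adding the three exceptional probabilities proves the theorem. □

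**Remark 3.1.** Erosion is what removes the factor $\ln d$. Without it, Case 2 would only bound the expected growth of $M_t$ by a factor $1+O(\eta)$ per round. Since $\ln M_T$ enters Lemma 2.3 multiplied by $q$, this would require $\eta=O(1/d)$. With erosion, the invalid cuts that are caught pay for those that are missed, direction by direction.

## 4. Random Failures in Different Settings

Theorem 3.1 produces a list that contains many solutions. It remains to verify its assumptions and to select one of these solutions using the same unreliable oracle.

### 4.1. Answers that are exact with a fixed probability

Suppose that the correct answer at $y$ is a fixed pair $(v(y),a(y))\in\mathbb R\times\mathbb R^d$. Each call returns it with conditional probability at least $\alpha$ and otherwise returns an arbitrary pair. We consider two cases.

- *Separation oracle for a convex set $S\subset Y$.* The correct answer is $(0,0)$ for $y\in S$. For $y\notin S$ it is $(1,a(y))$, where $a(y)$ satisfies (3.2).
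- *First-order oracle for a continuous convex function $h:Y\to\mathbb R$.* For $y\in\operatorname{int}Y$, $v(y)=h(y)$ and $a(y)$ is a fixed subgradient of $h$ at $y$.

**Theorem 4.1.** *Let $\alpha>1/2$. For each $K$ there is an algorithm, depending only on $Y$, $\alpha$ and $K$, that makes at most $K$ calls and returns $\hat y\in Y$ with the following properties.*

*(i) For a separation oracle, let $\varepsilon,\delta\in(0,1/2]$ and $\operatorname{vol}S\ge\varepsilon^d\operatorname{vol}Y$. If*
$$K\ge C\gamma^{-2}d\ln\frac1{\varepsilon\delta},$$
*then $\mathbb P(\hat y\in S)\ge1-\delta$.*

*(ii) For a first-order oracle,*
$$\mathbb E\,h(\hat y)-\min_Yh\le Ce^{-c\gamma^2K/d}\Big(\max_Yh-\min_Yh\Big).$$

*Proof.* Call a report good, and also valid, if it is the correct answer. To test a report, call the oracle at the same point and answer yes if the two answers coincide. Assumption 3.1 then holds.

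Put $T=\lfloor K/(5m)\rfloor$ and $u=2^{-19}T/q$, so that $u\ge c\gamma^2K/d-1$. If $u<u_0$, return any point. For $C$ large enough, this case is excluded in (i) and trivial in (ii).

Otherwise run Algorithm 1.1 and list its $T$ reports in increasing order of the reported value $v$. Check the first report repeatedly. As soon as it has failed more checks than it has passed, discard it and move to the next. Stop after $3T$ checks or when the list is exhausted. Return the point of the last report checked. The total number of calls is at most $T(m+1)+3Tm\le K$.

In case (i), take $H=S$. For $C$ large, $u\ge\ln(1/\varepsilon)$, so Theorem 3.1 applies. In case (ii), let $y^*$ minimize $h$, put $V=\max_Yh-\min_Yh$, and take

$$S=y^*+e^{-u}(Y-y^*),\qquad H=\{y\in Y:\ h(y)\le h(y^*)+e^{-u}V\}.$$

By convexity $S\subset H$. For $y\notin H$ and $w\in S$ we have $\langle a(y),w-y\rangle\le h(w)-h(y)<0$, so Theorem 3.1 applies again. In both cases $H$ is a sublevel set of the correct value $v(\cdot)$.

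We bound the probabilities of three exceptional events.

1. The list contains fewer than $u/4$ correct reports at points of $H$. This has probability at most $3e^{-u/9}$.
2. The list contains at least $u/4$ such reports, and all are discarded. While a correct report is being checked, $2^{\text{failures}-\text{passes}}$ is a supermartingale. Each correct report is therefore discarded with conditional probability at most $1/2$, and this event has probability at most $2^{-u/4}$.
3. At least $T$ of the selection checks give the wrong verdict. This has probability at most $\binom{3T}T\eta^T\le e^{-T}$.

Together these events have probability at most $5e^{-u/9}$. Suppose that none occurs. Then some correct report $R$ at a point of $H$ is not discarded, so all $3T$ checks are made.

An incorrect report that receives $j$ wrong verdicts uses at most $2j+1$ checks. A discarded correct report that receives $j$ wrong verdicts uses at most $2j$ checks. These two kinds of report therefore use fewer than $3T$ checks in total. Hence some checked report is correct and is not discarded, and it must be the last one checked. It does not come after $R$ in the list, so $\hat y\in H$.

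Thus $\mathbb P(\hat y\notin H)\le5e^{-u/9}$, which proves (i). In case (ii) the expected error is at most $(e^{-u}+5e^{-u/9})V$. □

### 4.2. Probabilistically accurate models

We return to (1.1), with a fixed penalty $r>0$. Suppose that a number $B>0$ is known such that some Lagrange multiplier $\lambda^*\ge0$ satisfies $\|\lambda^*\|\le B$. By a Lagrange multiplier we mean that

$$f^*=\min_{x\in X_0}\{f(x)+\langle\lambda^*,G(x)\rangle\}. \tag{4.1}$$

Such a multiplier exists under Slater's condition. Put

$$\Lambda=\{\lambda\ge0:\|\lambda\|\le B\},\qquad\Delta(x,\lambda)=\max\{-\lambda/r,\,G(x)\},$$
$$\Gamma(\lambda)=f^*-\phi_r(\lambda),\qquad Q(\lambda)=r\|\nabla\phi_r(\lambda)\|^2.$$

The function $\mathcal L_r(x,\cdot)$ is concave with gradient $\Delta(x,\cdot)$. The function $\phi_r$ is concave, has a $(1/r)$-Lipschitz gradient, and attains its maximum $f^*$ at $\lambda^*$ [14]. It follows that

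$$\tfrac12Q(\lambda)\le\Gamma(\lambda)\le\frac{\|\lambda-\lambda^*\|^2}{2r}. \tag{4.2}$$

We also use Rockafellar's estimate [14]

$$\frac r2\|\Delta(x,\lambda)-\nabla\phi_r(\lambda)\|^2\le\mathcal L_r(x,\lambda)-\phi_r(\lambda),\qquad x\in X_0. \tag{4.3}$$

To obtain it, take $\mu=\lambda+r(\nabla\phi_r(\lambda)-\Delta(x,\lambda))$ in

$$\phi_r(\lambda)+\langle\nabla\phi_r(\lambda),\mu-\lambda\rangle-\frac{\|\mu-\lambda\|^2}{2r}\le\phi_r(\mu)\le\mathcal L_r(x,\lambda)+\langle\Delta(x,\lambda),\mu-\lambda\rangle. \tag{4.4}$$

For a model $(f^k,G^k)$, define $\mathcal L_r^k$, $\phi_r^k$ and $\Delta^k(x,\lambda)$ in the same way. At a given $\lambda$, let $x^k$ be the computed minimizer of $\mathcal L_r^k(\cdot,\lambda)$ over $X_0$, and set

$$\Delta^k=\Delta^k(x^k,\lambda),\qquad e_k=\kappa r\|\Delta^k\|^2,\qquad\kappa=1/200.$$

**Definition 4.1.** *The model is accurate at $\lambda$ if, for all $x\in X_0$,*

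$$|\mathcal L_r^k(x,\lambda)-\mathcal L_r(x,\lambda)|\le e_k,\qquad\|G^k(x)-G(x)\|\le\min\Big\{\kappa\|\Delta^k\|,\ \frac{e_k}{2B}\Big\}.$$

**Remark 4.1.** Exact models are accurate for every $r$ and $B$. The accuracy conditions of [17, Definitions 3.1, 3.2 and 3.4] include

$$|f^k-f|\le\kappa_f\|\Delta^k\|^2,\qquad\|G^k-G\|\le\kappa_g\min\{\|\Delta^k\|,\|\Delta^k\|^2\}.$$

On $\Lambda$ they imply Definition 4.1 whenever $\kappa_g\le\kappa$ and $\kappa_f+2\kappa_g(B+rM_G)\le\kappa r$, where $M_G=\max_{X_0}\|G\|$. Indeed, $\|\Delta^k\|\le\|G^k(x^k)\|\le M_G+\kappa_g\|\Delta^k\|$, which gives $\|G^k\|\le2M_G$ on $X_0$. Therefore
$$|\mathcal L_r^k-\mathcal L_r|\le|f^k-f|+(B+2rM_G)\|G^k-G\|.$$
The separate hypothesis of [17] on the accuracy of the dual gradient is not needed.

**Assumption 4.1.** *Each call at a point $\lambda\in\Lambda$ uses a new model for one subproblem solve and at most one further evaluation. With conditional probability at least a known $\alpha>1/2$, the model is accurate at $\lambda$ and these computations are correct. Otherwise the returned point of $X_0$ and all returned numbers are arbitrary.*

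As in (1.3), models are not stored and re-solved. The assumption thus also covers transient failures of the subproblem solver.

A request at $\lambda$ returns the report $R=(\hat x,\hat v,\hat\Delta)=(x^k,\phi_r^k(\lambda),\Delta^k)$, with cut direction $a=-\hat\Delta$. Define its *defect* by

$$D(R)=\max\big\{|\hat v-\phi_r(\lambda)|,\ \ \mathcal L_r(\hat x,\lambda)-\phi_r(\lambda),\ \ 2B\|\hat\Delta-\Delta(\hat x,\lambda)\|\big\}.$$

Call $R$ good if $D(R)\le4\kappa Q(\lambda)$, and valid if $D(R)\le24\kappa Q(\lambda)$.

To test $R$, draw a new model at $\lambda$. Compute $D^k(R)$ by the formula for $D(R)$, with the new model in place of the true functions. Answer yes if $D^k(R)\le10e_k$.

**Proposition 4.1.** *Under Assumption 4.1, these requests and tests satisfy Assumption 3.1. Every valid report at $\lambda\in\Lambda$ has $D(R)\le\Gamma(\lambda)/4$ and satisfies*

$$\langle a,\mu-\lambda\rangle\le\Gamma(\mu)-\tfrac12\Gamma(\lambda)\quad\text{for all }\mu\in\Lambda, \tag{4.5}$$

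$$\operatorname{err}(\hat x):=\max\big\{|f(\hat x)-f^*|,\ B\|[G(\hat x)]_+\|\big\}\le\tfrac32B\sqrt{2\Gamma(\lambda)/r}. \tag{4.6}$$

*Proof.* For an accurate model,
$$|\phi_r^k(\lambda)-\phi_r(\lambda)|\le e_k,\qquad\mathcal L_r(x^k,\lambda)-\phi_r(\lambda)\le2e_k.$$
Also $\|\Delta^k(x,\lambda)-\Delta(x,\lambda)\|\le\|G^k(x)-G(x)\|$ for every $x$. With (4.3), this gives

$$\|\Delta^k-\nabla\phi_r(\lambda)\|\le(\kappa+2\sqrt\kappa)\|\Delta^k\|\le0.15\|\Delta^k\|,$$

and hence

$$\tfrac12\kappa Q(\lambda)\le e_k\le2\kappa Q(\lambda).$$

The report of an accurate model has defect at most $2e_k\le4\kappa Q(\lambda)$. This proves (A1).

If the model used in a test is accurate, then $|D^k(R)-D(R)|\le2e_k$ for every report $R$. A good report has $D(R)\le8e_k$ and receives the answer yes. Conversely, the answer yes implies $D(R)\le12e_k\le24\kappa Q(\lambda)$. This proves (A2) and (A3).

Now let $R$ be valid. By (4.2), $D(R)\le48\kappa\Gamma(\lambda)\le\Gamma(\lambda)/4$. For $\mu\in\Lambda$ we have $\|\mu-\lambda\|\le2B$, so the second inequality in (4.4) gives

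$$\phi_r(\mu)\le\phi_r(\lambda)+\langle\hat\Delta,\mu-\lambda\rangle+2D(R).$$

This implies (4.5).

Finally, put $\Delta=\Delta(\hat x,\lambda)$. By (4.3) and (4.2),

$$\|\Delta\|\le(1+\sqrt{48\kappa})\|\nabla\phi_r(\lambda)\|\le\tfrac32\sqrt{2\Gamma(\lambda)/r}.$$

We have $\|[G(\hat x)]_+\|\le\|\Delta\|$, so (4.1) gives $f(\hat x)\ge f^*-B\|\Delta\|$. In the other direction,

$$f(\hat x)=\mathcal L_r(\hat x,\lambda)-\langle\lambda,\Delta\rangle-\tfrac r2\|\Delta\|^2\le\phi_r(\lambda)+D(R)+B\|\Delta\|\le f^*+B\|\Delta\|.$$

This proves (4.6). □

**Theorem 4.2.** *Suppose that (1.1) has a Lagrange multiplier of norm at most a known $B$, and that Assumption 4.1 holds.*

*(i) For $\varepsilon,\delta\in(0,1/2]$, there is a method that uses at most*
$$C\gamma^{-2}p\Big(\ln\frac1\varepsilon+\ln\frac1\delta\,\ln\frac p\delta\Big)$$
*models and returns $\hat x\in X_0$ with $\operatorname{err}(\hat x)\le\varepsilon B^2/r$, with probability at least $1-\delta$.*

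*(ii) There is a method whose output $\bar x^k\in X_0$ after $k$ models almost surely satisfies*
$$\operatorname{err}(\bar x^k)\le\frac{B^2}r\,e^{-c\gamma^2k/p}\quad\text{for all sufficiently large }k.$$
*In particular, almost surely every cluster point of $\{\bar x^k\}$ solves (1.1).*

*Proof.* (i) Let $u=\max\{u_0,\ln(6/\varepsilon),9\ln(9/\delta)\}$. Run Algorithm 1.1 on $Y=\Lambda$, with $q=p+1$ and $T=\lceil2^{19}qu\rceil$. Take

$$S=\lambda^*+e^{-u}(\Lambda-\lambda^*),\qquad H=\{\lambda\in\Lambda:\ \Gamma(\lambda)\le4e^{-2u}B^2/r\}.$$

By (4.2), $\Gamma\le2e^{-2u}B^2/r$ on $S$. Thus the right side of (4.5) is negative for $\lambda\notin H$ and $\mu\in S$, and (3.2) holds. By Theorem 3.1, except with probability $\delta/3$, good reports at points of $H$ make up a fraction at least $u/(4T)\ge2^{-22}/q$ of all reports.

Draw $J=\lceil2^{22}q\ln(3/\delta)\rceil$ of the reports independently and uniformly. Except with a further probability $\delta/3$, one of them is a good report at a point of $H$.

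Test each drawn report $\lceil2\gamma^{-2}\ln(3J/\delta)\rceil$ times, and keep it if more than half of the answers are yes. Except with a further probability $\delta/3$, every good report drawn is kept and every invalid one is removed. Return the point $\hat x$ of a kept report with the largest $\hat v$, or any point of $X_0$ if none is kept. The number of models used is as claimed.

Outside the three exceptional events, the chosen report is valid. Let $\hat\lambda$ be its query point. Comparing it with a kept good report at a point of $H$, and using $D(R)\le\Gamma/4$ for both, we obtain

$$\tfrac34\Gamma(\hat\lambda)\le f^*-\hat v\le\tfrac54\cdot4e^{-2u}B^2/r.$$

Thus $\Gamma(\hat\lambda)\le8e^{-2u}B^2/r$. By (4.6), $\operatorname{err}(\hat x)\le6e^{-u}B^2/r\le\varepsilon B^2/r$.

(ii) Run the method of (i) successively with $\varepsilon_j=e^{-2^j}$ and $\delta_j=2^{-j}$, for $j=1,2,\dots$. Let $\bar x^k$ be the output of the last run completed within $k$ models, or a fixed point of $X_0$ before the first run ends. By the Borel–Cantelli lemma, almost surely only finitely many runs fail.

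For large $j$, the first $j+1$ runs together use at most $C\gamma^{-2}p\,2^j$ models. If run $j$ is the last one completed at time $k$, then $2^j\ge\gamma^2k/(Cp)$, which gives the rate. The statement on cluster points follows from the continuity of $f$ and $G$. □

## 5. Lower Bounds and Examples

### 5.1. Optimality of the oracle complexity

Even with an exact first-order oracle, $\Omega(d\ln(1/\varepsilon))$ calls are needed to find, with constant probability, an $\varepsilon$-minimizer of a convex function on $[-1,1]^d$ that is $1$-Lipschitz in the maximum norm [3]. Hence, for fixed $\alpha$, the order $K/d$ of the exponent in Theorem 4.1(ii) is optimal. For separation oracles the dependence on $\alpha$ is optimal as well.

**Theorem 5.1.** *For every $\alpha\in(1/2,1]$ there is $\nu_0(\alpha)$ such that the following holds for all $d\ge1$ and all integers $\nu\ge\nu_0(\alpha)$. Let $Y=[0,1]^d$ and $\varepsilon=1/\nu$. Suppose that a randomized algorithm makes at most $K$ calls and finds a point of $S$ with probability at least $1/2$, for every set and oracle allowed in Theorem 4.1(i). Then*
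$$K\ge\frac{d\ln(1/\varepsilon)}{8\gamma^2}.$$

*Proof.* Partition $[0,1]$ into $\nu$ intervals of equal length, and let $S=S_1\times\dots\times S_d$ be a uniformly random cell of the resulting grid.

At a query $y$, let $i$ be the first index with $y_i\notin S_i$, and put $i=d+1$ if $y\in S$. For $i\le d$, the correct direction is the $i$-th coordinate vector, with the sign that makes (3.2) hold. The oracle always reports $i$ correctly, and reverses the sign independently with probability $1-\alpha$.

By fixing its random seed, we may assume that the algorithm is deterministic and succeeds with probability at least $1/2$ for this distribution. We may also assume that it makes exactly $K$ calls. By Fano's inequality, the mutual information between $S$ and the answers is at least $\frac d2\ln\nu-\ln2$.

Let $i_t$ be the index in the $t$-th answer, and put $j_t=\max_{s\le t}i_s$ and $j_0=1$. The first $t-1$ answers determine $S_i$ for all $i<j_{t-1}$. If query $t$ misses one of these known intervals, then $i_t$ is known in advance. Otherwise $i_t=j_t$. Thus $i_t$ is a function of the past and of $j_t$.

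It follows that the conditional entropies of the indices sum to at most the entropy of the nondecreasing sequence $(j_1,\dots,j_K)$. This is at most $\ln\binom{K+d}d$.

Given the past and $i_t$, the reported sign is the output of a binary symmetric channel. It carries at most $\ln2+\alpha\ln\alpha+(1-\alpha)\ln(1-\alpha)\le\gamma^2$ nats. The chain rule therefore gives

$$\frac d2\ln\nu-\ln2\le\gamma^2K+d\ln\big(e(1+K/d)\big).$$

If $K<d\ln\nu/(8\gamma^2)$, division by $d$ yields

$$\frac38\ln\nu\le1+\ln2+\ln\Big(1+\frac{\ln\nu}{8\gamma^2}\Big).$$

This is false once $\nu$ exceeds a number depending only on $\alpha$. □

We do not claim a matching lower bound for the model oracle of Section 4.2, which returns more information than a cut.

### 5.2. Two examples

In both examples $X_0=[0,1]$, $p=1$ and $G=G^k\equiv-1$. Slater's condition holds and $\lambda^*=0$.

**Example 5.1** (a safeguard is necessary). Let $f(x)=x$. Independently at each iteration, let $f^k=f$ with probability $\alpha<1$ and $f^k=-f$ otherwise. Starting from $\lambda^0=0$, iteration (1.3) has $\lambda^k=0$ and $\Delta^k=0$ for all $k$. The model is exact with probability $\alpha$, the dual gradient is always exact, and the multipliers are bounded.

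Nevertheless, almost surely $x^{k+1}=1$ infinitely often, although the only solution is $0$. So the conclusion about all cluster points in [17, Theorem 3.2] does not hold as stated, however close $\alpha$ is to $1$. Theorem 4.2(ii) obtains this conclusion for a safeguarded method.

**Example 5.2** (the threshold $1/2$ is sharp). Let each objective model be $x$ or $-x$, independently and with equal probabilities. Whichever of the two is the true objective, each model is exact with probability $1/2$, and the observations have the same law. No point has objective error below $1/2$ for both problems. Hence no method can guarantee almost sure convergence when $\alpha\le1/2$. The same example applies to first-order oracles.

## 6. Conclusion

A fixed probability below $1/2$ of arbitrary oracle failure changes the optimal cutting-plane complexity by only a constant factor, uniformly in the dimension. For separation oracles with fixed correct answers, constant confidence and small $\varepsilon$, the complexity is $\Theta((2\alpha-1)^{-2}d\ln(1/\varepsilon))$. This extends the complexity of noisy binary search to convex sets in every dimension. Applied to the augmented Lagrangian dual, the method gives almost sure linear convergence for (1.1) under a known multiplier bound and Assumption 4.1.

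The constants have not been optimized. The method also requires exact moments of $\pi_\psi$ and volumes of the trust body, whose description can grow exponentially under repeated stretching and erosion. Whether the same oracle complexity can be attained in polynomial time remains open.
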